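# Altruistic Autonomy on General Networks: Tight Guarantees for One Origin–Destination Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platooning helps some roads more than others, so a mixed-autonomy network reaches its capacity only if vehicles are sorted onto the roads that suit them. Selfish routing can make this sorting impossible. We show that arbitrarily small altruism makes it possible on every network with one origin and one destination, provided that congestion does not reduce what a road discharges. Let human drivers be selfish, and let autonomous users, a fraction $\alpha$ of the demand, accept $\kappa>1$ times the least available latency. For every $\delta>0$, some equilibrium costs at most $\frac{\sigma}{\delta}\big(1+\frac1{\alpha(\kappa-1)}\big)$ times the optimal cost of routing $1+\delta$ times the demand, where $\sigma$ bounds the ratio of the two headways. This is tight up to a constant factor for $\alpha=1/2$, $\sigma\ge2$ and $\delta\le1/10$. The bound also holds for roads that follow the fundamental diagram, if they have enough room to store queues. On bottleneck roads, every feasible demand has an altruistic equilibrium that can be found in polynomial time, while selfish equilibria are guaranteed to carry only a fraction $2/(1+\sqrt\sigma)$ of it. For $\sigma=1$ and roads that lose no discharge, we also find the exact worst-case cost of the best equilibrium for every finite altruism profile.

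## 1 Introduction

Autonomous vehicles offer a planner two ways to fight congestion. They keep short headways, which adds capacity, and their users may accept routes that are slower than the best one available. Bıyık, Lazar, Pedarsani and Sadigh [1] combined these effects in the notion of an *Altruistic Nash Equilibrium*, in which humans take quickest routes and each autonomous user tolerates a bounded multiple of the least latency. They computed the best such equilibrium on parallel roads and left more complex networks open.

General networks bring a new obstacle. To benefit from platooning, the two vehicle types may have to pass between the same two junctions in opposite directions, and quickest routes from a common origin never do so. A demand well within capacity may therefore have no selfish equilibrium. Fully obedient vehicles would solve this problem, but real users accept only small detours. *How much altruism does a planner need on an arbitrary network, and what does it cost to have so little?*

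We answer this for one origin–destination pair. Our results hold for all *monotone* roads, whose discharge does not fall as latency grows. The main bound also holds for the fundamental-diagram roads of [1], under a storage condition that cannot be dropped.

The main tool is a *threshold rule*. An autonomous vehicle is given a planned route. It drives by a quickest path to the last junction of that route that can be reached with delay at most $\Lambda$, and follows the plan from there. Beyond the threshold, autonomous flow never exceeds the plan. Moreover, a vehicle makes a detour only when every route is delayed by at least $\Lambda$, so the detour is small in relative terms.

Our contributions are as follows (proofs are in Section 6):

- We bound the cost of the best equilibrium with exactly selfish humans and any altruism level $\kappa>1$, against any routing of slightly more demand. The bound does not depend on the size or shape of the network, and an example matches it up to a constant factor.
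- For polynomial latencies of degree $p$, we deduce that any altruism reduces the worst-case inefficiency of the best equilibrium from exponential in $p$ to at most linear in $p$.
- For bottleneck roads, we find exactly what fraction of a feasible demand can always be carried in equilibrium. With one pair it jumps to $1$ as soon as $\kappa>1$. With two or more pairs it is $\min\{1,\sqrt{\kappa/\sigma}\}$.
- For monotone roads and equal headways, we give the exact worst-case price of every finite altruism profile.

**Related work.** Krichene et al. [2] study parallel fundamental-diagram roads with obedient vehicles. Lazar et al. [3] compute best mixed-autonomy equilibria on parallel bottleneck roads and use reinforcement learning on other networks. For general networks with polynomial latencies, Lazar, Coogan and Pedarsani [4] bound the price of anarchy by $\sigma^p/(1-\xi)$, where $\xi=p(p+1)^{-(p+1)/p}$. They also show that a selfish equilibrium costs no more than the optimum for $1+\sigma\xi$ times the demand. Their bounds cover every equilibrium and many pairs, while our cost bounds concern the best equilibrium and one pair. Yi and Wei [5] give conditions under which altruistic autonomous agents raise or lower the social cost.

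With one vehicle type, Roughgarden and Tardos [6] show that an equilibrium costs at most $1/\delta$ times the optimum for $1+\delta$ times the demand. One step in our proof of Theorem 1 adapts their comparison of two flows. Without extra demand, no fixed obedient fraction below one gives a bounded ratio on general networks [7], and the maximum latency at equilibrium can exceed the optimal one by a factor linear in the number of nodes [8].

Bounded detours have been studied as constrained system optima [9] and as approximate equilibria [10–13]. That literature gives bounds for restricted latency classes, comparisons with exact equilibria, and NP-hardness of finding the best approximate equilibrium [11]. We borrow from it the idea of producing approximate equilibria by perturbing road costs. We also use the linear programming description of bottleneck equilibria due to Nesterov and de Palma [14], and one of our examples is a variant of the Braess graphs of [15].

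## 2 Model and Problem Statement

**Traffic Flow on Mixed-Autonomy Roads.** Road $e$ has a free-flow latency $a_e\ge0$ and two continuous functions of its latency $\ell\ge a_e$. The first, $u_e(\ell)\ge0$, is the flow of human-driven vehicles that it can carry. The second, $r_e(\ell)\in[1/\sigma,1]$, is the space needed by an autonomous vehicle relative to a human-driven one. Human flow $x_e$ and autonomous flow $y_e$ *fit* at latency $\ell_e$ if

$$x_e+r_e(\ell_e)\,y_e\le u_e(\ell_e).\tag{1}$$

The state of the road is *feasible* if (1) holds, with equality whenever $\ell_e>a_e$. This covers three standard models.

*Fundamental-diagram roads* [1]. Let $\tau_e\ge\bar\tau_e$ be the time headways of the two types at nominal speed, including vehicle length. Let $n_e$ be the number of vehicles on the road at jam density. Flows fit if

$$\tau_ex_e+\bar\tau_ey_e+(x_e+y_e)(\ell_e-a_e)/n_e\le1.\tag{2}$$

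Equality gives the congested branch of [1]. Dividing by the coefficient of $x_e$ gives (1), for any $\sigma\ge\tau_e/\bar\tau_e$.

*Bottleneck roads* [3, 14]. Here $u_e>0$ and $r_e$ are constant, so a saturated road may hold a queue of any length. A *wide* road is a bottleneck road whose capacity exceeds all flows under discussion. Its latency is constant.

*Increasing latencies* [4]. Here $r_e$ is constant and $\ell_e=c_e(x_e+r_ey_e)$, where $c_e$ is continuous, strictly increasing and unbounded. Then $a_e=c_e(0)$ and $u_e=c_e^{-1}$.

A road is **monotone** if $r_e$ is constant and $u_e$ is nondecreasing. The last two models are monotone and the first is not.

**Network Objectives.** The network is a directed graph with $N$ roads, an origin $s$ from which every node is reachable, and a destination $t$. A *route* is a simple $s$–$t$ path. The human and autonomous demands are $\bar x,\bar y>0$, and $\alpha=\bar y/(\bar x+\bar y)$.

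A *feasible routing* consists of route flows that meet the demand, together with latencies that make every road feasible. We write $\ell(P)$ for the latency of route $P$, $\hat\ell_0$ for the least route latency, and $A$ for the least free-flow route latency. The *cost* and the *excess cost* are

$$C=\sum_e(x_e+y_e)\ell_e,\qquad X=C-A\cdot(\text{total demand}).$$

Each user has an *altruism level* in $[1,\infty]$, and finitely many levels occur. Humans have level $1$ unless we say otherwise.

**Definition 1.** A feasible routing is an ***Altruistic Nash Equilibrium (ANE)*** if every user of finite level $\kappa$ is on a route of latency at most $\kappa\hat\ell_0$. If all levels are $1$, it is a ***Nash Equilibrium (NE)***.

**Definition 2.** A ***plan*** is any feasible routing $(x^*,y^*,\ell^*)$, with cost $C^*$ and excess cost $X^*$. It ***has room for delay $D$*** if, on every road $e$, its flows fit at all latencies in $[\ell^*_e,\ell^*_e+D]$.

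On monotone roads every plan has room for every delay. On a fundamental-diagram road in free-flow, the condition says that $(x_e^*+y_e^*)D$ extra vehicles take up a share of the storage $n_e$ no larger than the unused share of capacity.

**Demonstrative Example.** Let $k=\sqrt\sigma$. The *crossing network* has two junctions $v,w$ and six bottleneck roads:

- two *streets* $s\to v$ and $w\to t$, with $r=1$ and $u=1$;
- two *freeways* $s\to w$ and $v\to t$, with $r=1/\sigma$ and $u=1/k$;
- two wide roads $v\to w$ and $w\to v$, with latency $1$.

The demand $(1,k)$ is feasible: humans take $H=svwt$ and autonomous vehicles take $F=swvt$. However, every feasible routing satisfies

$$\ell(H)+\ell(F)=\ell(svt)+\ell(swt)+2\ge2\hat\ell_0+2,\tag{3}$$

so no NE uses both $H$ and $F$.

Now scale the demand by $\theta$. If $F$ is unused, every vehicle takes a street, so $\theta(1+k)\le2$. If $H$ is unused, every vehicle takes a freeway, so $\theta(1+k/\sigma)\le2/k$. In both cases an NE requires $\theta\le2/(1+\sqrt\sigma)$.

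## 3 Main Results

We first state the routing rule, and then its consequences for cost, capacity and altruism profiles.

**The threshold rule.** Given the latencies, let $T(v)$ be the least latency from $s$ to node $v$, and let $T_0(v)$ be its free-flow value. The *delay at $v$* is $q(v)=T(v)-T_0(v)$. Fix a threshold $\Lambda\ge0$.

**Definition 3.** A route $Q$ ***obeys*** a route $P$ if there is a node $v$ of $P$ such that

1. $q(v)\le\Lambda$, and $q\ge\Lambda$ at all later nodes of $P$;
2. $Q$ is a quickest path from $s$ to $v$ (the *approach*), followed by the part of $P$ after $v$ (the *tail*).

**Selfish humans and slightly altruistic vehicles.** Our main result applies this rule to the autonomous vehicles alone.

**Theorem 1.** *Let humans be selfish and let every autonomous user have level at least $\kappa>1$. For $\delta>0$, take any plan for the demand $(1+\delta)(\bar x,\bar y)$, and set*

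$$\Lambda=\frac{\sigma X^*}{\delta(\kappa-1)\bar y},\qquad D=\Lambda+\frac{X^*}{\delta\bar x}.$$

*If the roads are monotone, or more generally if the plan has room for delay $D$, then the demand $(\bar x,\bar y)$ has an ANE with*

$$X\le\frac{\sigma}{\delta}\Big(1+\frac{1}{\alpha(\kappa-1)}\Big)X^*.\tag{4}$$

*The same inequality holds for $C$ and $C^*$. For all $\sigma\ge2$, $\delta\le1/10$ and $\kappa>1$, there is a bottleneck network with $\alpha=1/2$ and autonomous level $\kappa$ on which these bounds are tight within a factor of $33$.*

The theorem needs both altruism and extra demand. For $\kappa=1$ the crossing network may have no equilibrium, and for $\delta=0$ Theorem 4 below rules out any bounded ratio. For polynomial latencies the extra demand can be removed.

**Corollary 1.** *Let each latency be a polynomial in $x_e+r_ey_e$ with nonnegative coefficients and degree at most $p\ge1$. If humans are selfish and autonomous users have level at least $\kappa>1$, then some ANE costs at most $4\sigma p\big(1+\frac1{\alpha(\kappa-1)}\big)$ times the optimum. In contrast, there is such a network with $\alpha\ge1/2$ on which every NE costs at least $\frac13\big(\frac{1+\sqrt\sigma}2\big)^p$ times the optimum.*

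*Remark 1.* With increasing latencies, the rule also excludes bad equilibria. Every feasible routing in which users behave as in the proof of Theorem 1 is an ANE and satisfies (4).

**Capacity.** Consider bottleneck roads, selfish humans and autonomous users of level $\kappa$. The *guaranteed fraction* is the largest $\theta\le1$ such that, on every network, every feasible demand scaled by a factor below $\theta$ has an ANE. In this result only, we also allow several origin–destination pairs, each with its own least latency.

**Theorem 2.** *On bottleneck roads the guaranteed fraction is exactly as follows.*

| | $\kappa=1$ | $\kappa>1$ |
|---|---|---|
| One pair | $2/(1+\sqrt\sigma)$ | $1$ |
| Two or more pairs | $1/\sqrt\sigma$ | $\min\{1,\sqrt{\kappa/\sigma}\}$ |

*With one pair and $\kappa>1$, every feasible demand has an ANE. For rational data it can be found in polynomial time by solving $O(N)$ linear programs.*

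The algorithm has three steps:

1. Maximize the share of the demand that travels with the two types mixed in their overall proportion. If all of it can, compute an NE.
2. Otherwise, find a saturated cut that every used route crosses exactly once.
3. Fix the autonomous routes, compute the human equilibrium in the remaining capacity, and add a common queue on the cut.

**Altruism profiles.** We now let users of both types have arbitrary levels. The threshold rule can then imitate a common wait at the origin, although nobody waits outside the network.

**Theorem 3.** *Take a plan for the demand $(\bar x,\bar y)$ that has room for delay $\Lambda$. Divide its users into finitely many groups, where group $j$ has one vehicle type, level $\kappa_j$ and planned route $P_j$. Suppose that*

$$\ell^*(P_j)+\Lambda\le\kappa_j(A+\Lambda)\quad\text{whenever }\kappa_j<\infty.$$

*Then there is an ANE in which every user of group $j$ has latency at most $\ell^*(P_j)+\Lambda$.*

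*In particular, if the roads are monotone and all levels are at least $\kappa>1$, some ANE has maximum latency at most $\kappa/(\kappa-1)$ times that of the plan. This factor is the best possible.*

To describe a profile, let $K$ be the set of levels held by a positive fraction of users. Let $\bar\varphi(\kappa)$ be the fraction of all users whose level is strictly above $\kappa$. Define

$$\rho=1+\max_{\kappa\in K,\ \kappa<\infty}\frac1{(\kappa-1)\,\bar\varphi(\kappa)},$$

where $1/0=\infty$ and an empty maximum is $0$.

**Theorem 4.** *Let the roads be monotone and let $\sigma=1$. If $\rho<\infty$, then for every plan there is an ANE for the same demand with $C\le\rho\,C^*$. For every profile, no factor smaller than $\rho$ holds on all networks.*

For example, let a fraction $m$ of users be obedient and the rest have level $1+\varepsilon$. The exact price is then $1+1/(m\varepsilon)$. So the unbounded inefficiency of Stackelberg routing on general networks [7] disappears when the other users accept arbitrarily small relative detours.

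## 4 Numerical Example

Take the crossing network with $\sigma=4$ and free-flow latency $10$ on the streets and freeways. The demand $(0.9,1.8)$ is 90% of the feasible demand $(1,2)$. Since $0.9>2/3$, it has no NE. The following flows saturate both streets and both freeways.

| | $H$ | $svt$ and $swt$ (each) | $F$ | Cost |
|---|---|---|---|---|
| (human, autonomous) flow | $(0.7,0)$ | $(0.1,0.2)$ | $(0,1.4)$ | |
| Latency without queues | 21 | 20 | 21 | 56.1 |
| Latency in an ANE, $\kappa=1.1$ | 21 | 21 | 23 | 59.5 |
| Latency in an ANE, $\kappa=1.05$ | 40 | 40 | 42 | 110.8 |

For $\kappa=1.1$, each freeway holds a queue of one time unit. For $\kappa=1.05$, both roads leaving $s$ hold a further queue of $19$. Growth of this kind is unavoidable: both $H$ and $F$ must be used, so (3) gives $\hat\ell_0\ge1/(\kappa-1)$.

The same separation occurs on fundamental-diagram roads with these maximum flows. There is still no NE, because congestion only lowers flow. Suppose each freeway stores $n\ge18$ units. Put all autonomous vehicles on $F$, a human flow of $(0.1n-1.8)/(2n+1)$ on each of $svt$ and $swt$, and the other humans on $H$. Then (2) holds with equality on the freeways at latency $11$, and the streets are in free-flow. This is an ANE for $\kappa=1.1$.

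## 5 Discussion

**Summary.** With one origin–destination pair and bottleneck roads, any positive altruism makes the whole capacity gain from platooning available in equilibrium. On all monotone roads, and against a plan for slightly more demand, the price in latency is of order $1/(\kappa-1)$ whatever the topology. With two pairs, guaranteeing full capacity requires $\kappa\ge\sigma$.

**Limitations and Future Directions.** On fundamental-diagram roads our bounds need the storage condition, which is restrictive for short roads. Theorems 1, 3 and 4 rest on a fixed-point argument, and we do not know how to attain their bounds in polynomial time. The algorithm of Theorem 2 carries the demand but is not claimed to meet those bounds. The constants are worst-case, so Corollary 1 improves on the selfish bounds only when $\sigma^p$ is large. Finally, all our results concern steady states. Whether traffic converges under the threshold rule is open.

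## 6 Supplementary Materials

Section 6.1 proves the guarantees, starting from two lemmas on the threshold rule. Section 6.2 gives the networks that prove tightness.

### 6.1 Proof of Theoretical Results

For a road $e=(v,v')$ and a function $f$ on nodes, write $\Delta_ef=f(v')-f(v)$. We always have $\Delta_eT\le\ell_e$, and we call $e$ *tight* if equality holds. Quickest paths from $s$ consist of tight roads. On a tight road, $\Delta_eq=\ell_e-\Delta_eT_0\ge\ell_e-a_e\ge0$. Hence **$q$ is nondecreasing along quickest paths**, and in particular $q\le\Lambda$ at every node of an approach.

**Lemma 1.** *Fix $\Lambda\ge0$, a plan with room for delay $D$, and a volume $\xi\ge0$ of selfish humans. Take finitely many groups, each with a vehicle type, a route $P_j$ and a size $g_j$. Assume that sending every group along its route gives road flows at most $x_e^*$ and $y_e^*$. Let $W\subseteq\prod_j[0,g_j]$ be nonempty, compact and convex, and let $S_j$ be continuous functions of the latencies.*

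*Then there are latencies $\ell_e\ge a_e$, a vector $w\in W$ and route flows with the following properties, where $\Lambda'=\Lambda$ if $\xi=0$ and $\Lambda'=\max\{\Lambda,q(t)\}$ otherwise.*

1. *The vector $w$ minimizes $\sum_jS_jw_j$ over $W$. The flow consists of a volume $w_j$ of each group $j$ on routes obeying $P_j$, and a volume $\xi$ of humans on quickest routes.*
2. *If $e=(v,v')$ has $\ell_e>\ell^*_e$, then $e$ is tight, $q(v')\le\Lambda'$, and $x_e+ry_e\ge x^*_e+ry^*_e$ for some $r\in[1/\sigma,1]$.*
3. *If $\Lambda'\le D$, then every road is feasible.*

*Proof.* Redefine $u_e$ and $r_e$ to be constant beyond $\ell^*_e+D$, so that the plan fits at every latency above $\ell_e^*$. Fix $M>D+\max_e\ell^*_e$.

For any latencies and any route $P$, some route obeys $P$. To see this, let $v$ be the last node of $P$ with $q(v)\le\Lambda$, which exists because $q(s)=0$. A quickest simple path to $v$ has $q\le\Lambda$ throughout. It therefore avoids the later nodes of $P$, and appending the tail gives a simple path. Since $T$ is continuous in the latencies, the set of latencies at which a given route obeys $P$ is closed. So is the set at which a given route is quickest.

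For $e=(v,v')$ define the continuous function

$$\zeta_e=(\ell_e-\Delta_eT)+(q(v')-\Lambda')^+\ge0.$$

It vanishes on all roads of approaches and, if $\xi>0$, on all roads of quickest routes.

A *state* consists of $\ell\in\prod_e[a_e,M]$, a vector $w\in W$, and a probability distribution over routes for each group and for the selfish humans. States form a compact convex set, and the road flows $x_e,y_e$ are continuous functions of the state. Map a state to the set of states in which:

- the new $w$ minimizes $\sum_jS_j(\ell)w_j$ over $W$;
- the new distribution of group $j$ is supported on routes obeying $P_j$ at $\ell$;
- the new distribution of the selfish humans is supported on routes quickest at $\ell$;
- the new latency of $e$ is the point of $[a_e,M]$ nearest to $\ell_e+\psi_e$, where

$$\psi_e=x_e+r_e(\ell_e)y_e-u_e(\ell_e)-(\ell_e-\ell^*_e)^+\zeta_e.$$

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. There part 1 holds, $\psi_e\ge0$ if $\ell_e>a_e$, and $\psi_e\le0$ if $\ell_e<M$.

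Suppose that $\ell_e>\ell_e^*$ and $\zeta_e>0$. Then $e$ carries only tails, so its flows are at most the planned ones and fit at $\ell_e$. This gives $\psi_e<0$, a contradiction. Hence the last term of $\psi_e$ is zero on every road.

If $\ell_e>\ell_e^*$, we conclude that $\zeta_e=0$ and

$$x_e+r_e(\ell_e)y_e\ge u_e(\ell_e)\ge x_e^*+r_e(\ell_e)y_e^*,$$

which proves part 2. Such a road has $\ell_e=\Delta_eT_0+\Delta_eq\le a_e+\Lambda'$. So if $\Lambda'\le D$, every road has $\ell_e\le\ell^*_e+D<M$. The redefinition then has no effect, and the sign conditions on $\psi_e$ say that the road is feasible. ∎

With increasing latencies, part 2 holds in every feasible routing that satisfies part 1. Indeed, $\ell_e>\ell^*_e$ means that the load on $e$ exceeds the planned load, so $e$ carries more than tails and $\zeta_e=0$. Together with the proof of Theorem 1, this gives Remark 1.

We next bound the latency of obeying routes. Define

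$$\pi(v)=(q(v)-\Lambda)^+,\qquad\beta_e=\ell^*_e-\Delta_eT_0\ge0,\qquad z_e=(\Delta_e\pi-\beta_e)^+.$$

The *score* of a route $P$ is

$$S(P)=\sum_{e\in P}(\beta_e+z_e)=\ell^*(P)-A+\sum_{e\in P}z_e.$$

It is continuous in the latencies.

**Lemma 2.** *The state given by Lemma 1 has the following properties.*

1. *If $e=(v,v')$ has $z_e>0$, then $q(v')>\Lambda$ and $\ell_e>\ell^*_e$.*
2. *Every route obeying $P$ has latency at most $A+\Lambda+S(P)$.*
3. *Either $\hat\ell_0\ge A+\Lambda$, or every obeying route is quickest.*

*Proof.* Let $m=\min\{q,\Lambda\}$, so that $T=T_0+m+\pi$. If $q(v')\ge\Lambda$, then $\Delta_em\ge0$.

If $z_e>0$, then $\Delta_e\pi>\beta_e\ge0$, so $q(v')>\Lambda$. Hence $\ell_e\ge\Delta_eT>\Delta_eT_0+\beta_e=\ell_e^*$, which proves part 1.

Let $e$ be a road of a tail, so that $\Delta_em\ge0$. By Lemma 1, either $\ell_e\le\ell^*_e=\Delta_eT_0+\beta_e$, or $e$ is tight and $\ell_e=\Delta_e(T_0+m)+\Delta_e\pi$. In both cases,

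$$\ell_e\le\Delta_e(T_0+m)+\beta_e+z_e.$$

An approach that ends at node $v$ has latency $T_0(v)+m(v)$. Adding the inequalities along the tail bounds the latency of the route by $T_0(t)+m(t)+S(P)$, which proves part 2.

Finally, if $q(t)<\Lambda$, Definition 3 forces every tail to be empty. This proves part 3. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $\xi=\bar x$ and one autonomous group for each route $P$, of size equal to its planned autonomous flow $y^*_P$. Use the scores $S(P)$ and the set

$$W=\Big\{w:\ 0\le w_P\le y^*_P,\ \sum_Pw_P=\bar y\Big\}.$$

The planner thus hands out the planned routes of lowest score and leaves a volume $\delta\bar y$ unassigned. Put

$$w_e=\sum_{P\ni e}w_P,\qquad Z=\sum_e(y_e^*-w_e)z_e\ge0,\qquad X_h^*=\sum_ex^*_e\beta_e,\qquad X_a^*=\sum_ey^*_e\beta_e,$$

so that $X^*=X_h^*+X_a^*$.

*Step 1: unplanned delay beyond the threshold requires extra humans.* Let $z_e>0$. By Lemma 2, the head of $e$ has delay above $\Lambda$. No approach uses $e$, so $y_e\le w_e\le y^*_e$. Lemma 2 also gives $\ell_e>\ell_e^*$, and part 2 of Lemma 1 yields

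$$x_e\ge x^*_e+(y^*_e-w_e)/\sigma.\tag{5}$$

*Step 2: the human delay.* Humans use only tight roads. On these, $\Delta_e\pi\ge0$ and hence $\Delta_e\pi\ge z_e$. Since $\pi(s)=0$, inequality (5) gives

$$\bar x\,\pi(t)=\sum_ex_e\Delta_e\pi\ge\sum_ex_ez_e\ge\sum_ex^*_ez_e+Z/\sigma.$$

The planned human flow satisfies

$$(1+\delta)\bar x\,\pi(t)=\sum_ex^*_e\Delta_e\pi\le X_h^*+\sum_ex^*_ez_e.$$

Subtracting, we obtain

$$\delta\bar x\,\pi(t)+Z/\sigma\le X_h^*.\tag{6}$$

Thus $q(t)\le\Lambda+\pi(t)\le D$. By part 3 of Lemma 1, the routing is feasible.

*Step 3: the autonomous detours.* Let $B$ be the largest score of a route with $w_P>0$. Since $w$ minimizes the total score, every route with $w_P<y^*_P$ has score at least $B$. Therefore

$$\delta\bar yB\le\sum_P(y^*_P-w_P)S(P)\le X_a^*+Z.$$

Adding $\sigma$ times (6) and using $\sigma\ge1$ gives

$$\bar x\,\pi(t)+\bar yB\le\sigma X^*/\delta.\tag{7}$$

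*Step 4: equilibrium and cost.* By (7), $B\le(\kappa-1)\Lambda$. Part 2 of Lemma 2 then bounds every autonomous latency by $A+\Lambda+B\le\kappa(A+\Lambda)$. By part 3 of Lemma 2, the routing is an ANE. Its excess cost is

$$X\le\bar x(\Lambda+\pi(t))+\bar y(\Lambda+B)\le(\bar x+\bar y)\Lambda+\sigma X^*/\delta,$$

which is (4). Finally, $C=X+A(\bar x+\bar y)$ and $C^*=X^*+(1+\delta)A(\bar x+\bar y)$. The factor in (4) exceeds $1/(1+\delta)$, so it also bounds $C$ in terms of $C^*$. Tightness is shown in Case Study A. ∎

**Proof of Corollary 1.** Treat constant latencies as wide roads. Take $\delta=1/p$, and let the plan be an optimal routing scaled by $1+\delta$. Its cost is at most $(1+1/p)^{p+1}\le4$ times the optimum, so Theorem 1 gives the upper bound.

For the lower bound, take the crossing network with demand $(1,k)$. Give the streets latency $(x+y)^p$ and the freeways latency $k^p(x+y/\sigma)^p$. Sending humans on $H$ and autonomous vehicles on $F$ gives every user latency $3$. By (3), an NE leaves $H$ or $F$ unused. Then the loads $x+y$ on the two streets, or the loads $k(x+y/\sigma)$ on the two freeways, sum to at least $1+k$. Some used road therefore has latency at least $((1+k)/2)^p$, and all users of an NE have equal latency. ∎

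**Proof of Theorem 2.** We use the following consequence of linear programming duality [14]. Suppose that a single-type $s$–$t$ flow of a given value fits under given capacities. Take such a flow of minimum cost with respect to $a$, and optimal dual prices $\mu_e\ge0$ for the capacities. Then $\mu_e>0$ only on saturated roads, and the flow uses only routes that are quickest under $a+\mu$. We call this a *single-type equilibrium*.

One unit of *mixed flow* consists of $\bar x$ humans and $\bar y$ autonomous vehicles. Mixed flow behaves as a single type with capacities $u_e/(\bar x+r_e\bar y)$. So if a mixed flow of value $\lambda$ fits, the demand scaled by any factor up to $\lambda$ has an NE.

*One pair, $\kappa=1$.* Let $(x^*,y^*)$ be a feasible routing. Each number $\bar x/(\bar x+r_e\bar y)$ lies between $\gamma^-=\bar x/(\bar x+\bar y)$ and $\gamma^+=\bar x/(\bar x+\bar y/\sigma)$. Hence the mixed flow

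$$f=\gamma^-x^*/\bar x+(1-\gamma^+)y^*/\bar y$$

satisfies $(\bar x+r_e\bar y)f_e\le x_e^*+r_ey_e^*\le u_e$. With $c=\bar y/\bar x$, its value is

$$1-(\gamma^+-\gamma^-)=1-\frac{\sigma-1}{\sigma+1+c+\sigma/c}\ge1-\frac{\sigma-1}{(\sqrt\sigma+1)^2}=\frac2{1+\sqrt\sigma}.$$

*One pair, $\kappa>1$.* Maximize $\lambda\in[0,1]$ over $s$–$t$ flows $f,g,h$ of values $\lambda$, $(1-\lambda)\bar x$ and $(1-\lambda)\bar y$, subject to

$$(\bar x+r_e\bar y)f_e+g_e+r_eh_e\le u_e\quad\text{for all }e.$$

This linear program is feasible with $\lambda=0$. If its optimum is $1$, we obtain an NE, so suppose it is less.

For each road, find an optimal solution that maximizes the slack of that road, and average these $N$ solutions. A road that is saturated in the average is saturated in every optimal solution. Decompose the three flows into routes and discard any cycles, which preserves both optimality and this property.

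Let $U$ be the set of nodes reachable from $s$ by unsaturated roads. Then $t\notin U$. Otherwise we could scale all three flows by $1-\eta$ and send $\eta$ units of mixed flow along an unsaturated route, which increases $\lambda$ for small $\eta>0$.

No used route leaves $U$ and later returns. Suppose one left by road $e$ and returned at node $v$. We could move a little of its flow onto an unsaturated path from $s$ to $v$, which lies inside $U$, followed by the rest of the route. This would be an optimal solution in which $e$ is unsaturated, a contradiction. So every used route leaves $U$ exactly once, and all roads leaving $U$ are saturated.

Fix the autonomous flow $y=\bar yf+h$ with these routes. The human flow $\bar xf+g$ fits under the remaining capacities $u_e-r_ey_e$, which sum to exactly $\bar x$ over the roads leaving $U$. Compute a single-type equilibrium $(x,\mu)$ of value $\bar x$ for these capacities. The flow $x$ must saturate every road leaving $U$ and use no road entering $U$.

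Let $\Lambda=\sum_e(a_e+\mu_e)/(\kappa-1)$. Set $\ell_e=a_e+\mu_e+\Lambda$ on the roads leaving $U$, and $\ell_e=a_e+\mu_e$ elsewhere. Only saturated roads have queues, so the routing is feasible. Compared with $a+\mu$, every route gains at least $\Lambda$ and every used route gains exactly $\Lambda$. Humans therefore remain on quickest routes, $\hat\ell_0\ge\Lambda$, and every autonomous latency is at most $\kappa\Lambda$. This is an ANE.

*Several pairs.* We may assume $\kappa\le\sigma$. Let $\theta=\sqrt{\kappa/\sigma}$, and let $\omega_e$ be the point of $[\theta/\kappa,\theta]$ nearest to $r_e$. Then $\theta\le\omega_e/r_e\le1/\theta$. A route that minimizes the sum of $\omega_e\ell_e$ is within a factor $\kappa$ of quickest.

Let $(x',y')$ be the flows of a feasible routing scaled by $\theta'<\theta$, and route this scaled demand. Send humans on quickest routes and autonomous vehicles on routes that minimize the sum of $\omega_e\ell_e$. Apply Kakutani's theorem as in Lemma 1, with $\psi_e=x_e+r_ey_e-u_e$. This gives such flows, with latencies in $[a_e,M]$, for which $\psi_e\ge0$ if $\ell_e>a_e$ and $\psi_e\le0$ if $\ell_e<M$. The route choices imply

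$$\sum_e\ell_e\big[(x_e+\omega_ey_e)-(x'_e+\omega_ey'_e)\big]\le0.$$

If $\ell_e>a_e$, the bracket is at least

$$u_e\big(\min\{1,\omega_e/r_e\}-\theta'\max\{1,\omega_e/r_e\}\big)\ge(\theta-\theta')u_e.$$

Every other road contributes at least $-a_e(x'_e+y'_e)$ to the sum. The latencies are therefore bounded independently of $M$. For large $M$ the routing is feasible, and it is an ANE.

The matching upper bounds are given by the crossing network for one pair and by Case Study B for two pairs. ∎

**Proof of Theorem 3.** Apply Lemma 1 with $\xi=0$, $D=\Lambda$, the given groups, and $W=\{g\}$. Then $\Lambda'=\Lambda$, so the routing is feasible. Part 1 of Lemma 2 and part 2 of Lemma 1 together force $z_e=0$ on every road. Group $j$ therefore has latency at most $A+\Lambda+S(P_j)=\ell^*(P_j)+\Lambda$. By the hypothesis and part 3 of Lemma 2, the routing is an ANE.

For the second claim, let $\ell^{\max}$ be the largest latency of a planned route, and take $\Lambda=\ell^{\max}/(\kappa-1)$. Tightness is shown in Case Study C. ∎

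**Proof of Theorem 4.** Normalize the total demand to $1$. Since $\sigma=1$, users can exchange planned routes without changing any load. Give the longest planned routes to the users of highest level.

Consider a user of finite level $\kappa$ with planned route $P$. A fraction at least $\bar\varphi(\kappa)$ of users have planned routes at least as long, so $\bar\varphi(\kappa)(\ell^*(P)-A)\le X^*$. With $\Lambda=(\rho-1)X^*$, this gives $\ell^*(P)-A\le(\kappa-1)\Lambda$. Theorem 3 applies and yields an ANE of cost at most $C^*+\Lambda\le\rho\,C^*$. Tightness is shown in Case Study C. ∎

### 6.2 Case Studies

In the first three case studies all roads are bottleneck roads, and free-flow latencies are zero unless stated.

**A. Theorem 1 is tight up to a constant.** Let $\sigma\ge2$, $\delta\le1/10$, $\bar x=\bar y=1$ and $k=\lfloor\sigma/(12\delta)\rfloor$. The network has:

- streets $s\to v$ and $w\to t$, with $r=1$ and $u=1+\delta$;
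- a wide road $v\to w$ of latency $1$;
- a chain of freeways $F_0,\dots,F_{k+1}$ from $s$ to $t$, with $r=1/\sigma$ and $u=(1+\delta)/\sigma$, consecutive ones being joined by wide roads;
- wide roads from $v$ to the starts of $F_1,\dots,F_{k+1}$, and from the ends of $F_0,\dots,F_k$ to $w$.

The plan sends $1+\delta$ humans on $svwt$ and $1+\delta$ autonomous vehicles along the chain. Here $A=0$, so $X^*=C^*=1+\delta$.

Consider any ANE. Let $\xi$ be the human flow on $F_0$ and $\eta$ the autonomous flow on $s\to v$. The two capacities give $\eta\le\xi+\delta$ and $\sigma\xi\le\eta+\delta$. Hence $\xi\le2\delta$ and $\eta\le3\delta$. The same bounds hold on the two roads entering $t$.

It follows that an autonomous flow of at least $1-6\delta$ uses both $F_0$ and $F_{k+1}$, and so uses the whole chain. Each freeway then carries at most $7\delta/\sigma$ humans. A human flow of at least $1-4\delta\ge3/5$ uses both streets, and at most $7k\delta/\sigma\le7/12$ of it passes through $F_1,\dots,F_k$. Some humans therefore use $svwt$, which must be quickest.

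Comparing $svwt$ with the routes that use one freeway gives $\ell(F_i)\ge1$ for $1\le i\le k$, together with $\ell(F_0)\ge\ell_{sv}+1$ and $\ell(F_{k+1})\ge1+\ell_{wt}$. The chain thus has latency at least $\hat\ell_0+k+1$, which forces $\hat\ell_0\ge(k+1)/(\kappa-1)$. Consequently,

$$C\ge2\hat\ell_0+(1-6\delta)(k+1)\ge\frac25\cdot\frac{\sigma}{12\delta}\Big(1+\frac2{\kappa-1}\Big)\ge\frac1{33}\cdot\frac\sigma\delta\Big(1+\frac1{\alpha(\kappa-1)}\Big)C^*.$$

**B. Two pairs need $\kappa\ge\sigma$.** Fix positive integers $m\ge\kappa n$ and let $\bar y=\sqrt{mn\sigma}$. One unit of humans travels from $s_1$ to $t_1$ and has two disjoint routes:

- the first contains a wide road of latency $1$ and $m$ streets with $r=u=1$;
- the second contains $n$ freeways with $r=1/\sigma$ and $u=\bar y/(n\sigma)$.

Wide roads separate the streets and freeways from each other and from $s_1$ and $t_1$. An autonomous demand $\bar y$ travels from a new node $s_2$ to a new node $t_2$. Wide roads lead from $s_2$ to the start of every street and freeway, and from its end to $t_2$. The demand is feasible, with humans on the streets and autonomous vehicles spread evenly over the freeways.

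Consider an ANE for $\theta$ times this demand. If no autonomous vehicle uses a freeway, then $\theta\bar y\le m$.

Otherwise the human flow, which is the same on all freeways, is below their capacity. A freeway without autonomous vehicles then has latency $0$. A freeway with autonomous vehicles has latency at most $\kappa\mu$, where $\mu$ is the least latency of a street. The second human route therefore has latency at most $n\kappa\mu\le m\mu$, so it is strictly quicker than the first. All humans take it, and $\theta\le\bar y/(n\sigma)$.

In both cases $\theta\le\sqrt{m/(n\sigma)}$. Letting $m/n$ tend to $\kappa$ completes the proof of Theorem 2.

**C. Theorems 3 and 4 are exact.** Let $\sigma=1$ and let the total demand be $1$. Fix a finite level $\kappa\in K$, a number $m$ with $\bar\varphi(\kappa)<m<1$, and a large integer $k$. The network has:

- a road $s\to t$ of capacity $1-m$;
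- roads $s\to v_i$ and $w_i\to t$ of capacity $m/k$, for $1\le i\le k$;
- wide roads $v_i\to w_i$ of latency $1$, and wide roads $v_i\to w_j$ for $i<j$.

Every feasible routing saturates all roads at $s$ and at $t$. Only $v_1$ can supply $w_1$, so by induction each route $P_i=sv_iw_it$ carries exactly $m/k$. Without queues, the cost is $m$ and the maximum latency is $1$.

Take any indices $i_1<\dots<i_n$. Each route $sv_{i_j}w_{i_{j+1}}t$ has latency at least $\hat\ell_0$, so

$$\sum_{j=1}^n\ell(P_{i_j})\ge n+(n-1)\hat\ell_0.\tag{8}$$

In an ANE, users of level at most $\kappa$ occupy $n\ge k(1-\bar\varphi(\kappa)/m)$ of the routes $P_i$. Applying (8) to these routes gives $\hat\ell_0\ge1/(\kappa-1+1/n)$. Applying it to all $k$ routes gives

$$C\ge m+(1-1/k)\hat\ell_0,\qquad\max_i\ell(P_i)\ge1+(1-1/k)\hat\ell_0.$$

Let $k\to\infty$ and then let $m$ decrease to $\bar\varphi(\kappa)$. The lower bound on $C/m$ tends to $1+1/((\kappa-1)\bar\varphi(\kappa))$, and the lower bound on the maximum latency tends to $\kappa/(\kappa-1)$. This proves both tightness claims.

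**D. The storage condition cannot be dropped.** Take two parallel fundamental-diagram roads with $\tau=\bar\tau=1$, and total demand $2/(1+\delta)$ with $0<\delta<1$. A plan for $1+\delta$ times this demand exists. Every feasible routing uses road 2, so if all levels are at most $\kappa$, an ANE has $\ell_1\ge a_2/\kappa$. Keep road 1 fixed and let $a_2\to\infty$. By (2), the flow on road 1 tends to zero, while road 2 carries at most $1$. For large $a_2$ there is therefore no ANE.
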